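# Time-Varying Causal Survival Learning Below the Product Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Double machine learning aims for an error of order $n^{-1/2}+\alpha\rho$, where $\alpha$ and $\rho$ are the errors of a design model and an outcome model. We show that heterogeneous hazard ratios can be estimated faster when adoption dates are staggered in continuous time and recorded for every unit. In the Cox model with an unknown baseline hazard and covariate-dependent censoring, the minimax error is of order
$$n^{-1/2}+\min\{(\alpha\rho)^{1/2}n^{-1/4},\ (\rho/n)^{1/3}\}.$$
The product rate can be beaten even if the control hazard is an arbitrary function of time and covariates, bounded above and below. The minimax error is then of order $(n^{-1/2}+\alpha\rho)/\log(2+n\alpha^2\rho^2)$, and for a constant effect its exact asymptotic constant is $\pi$. The estimators solve convex programs and require no smoothness or sparsity in the covariates.

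## 1 Introduction

A health system that rolls out a vaccine or a screening programme gives each patient a date. The date may depend on the patient's risk, and so may the chance of dropping out. To learn who benefits, an analyst must model both the risk and the way patients come to be treated and observed. With rich covariates, neither model is likely to be accurate.

The paper *Time-Varying Causal Survival Learning* (Anonymous, n.d.; hereafter TVCSL) studies staggered adoption in a Cox model whose log hazard ratio is linear in the covariates. Its Proposition 1 states the rate $\tilde O(\alpha\rho+n^{-1/2})$. There $\rho$ is the error in the control log relative risk, and $\alpha$ is the error in the propensity $a_t(x)=P(A\le t\mid\Delta=1,X=x)$. The proof given there ends with the additional terms $\alpha^2+\rho^2$.

For average treatment effects, the product rate cannot be improved using nuisance error bounds alone. Staggered adoption carries more information. The treatment effect switches on across the line where time equals the adoption date. For a given covariate value, the leading confounding bias is a function of time multiplied by a function of the adoption date. Averages of such products approximate that jump poorly.

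We turn this observation into three contributions.

1. In the Cox model we find the minimax rate. It is at most of order $n^{-1/2}$ plus the *geometric mean* of $\alpha\rho$ and $n^{-1/2}$.
2. We remove proportional hazards for the control arm. The product rate can then be improved by exactly a logarithm, and we find the sharp constant.
3. We determine what the inputs of TVCSL can deliver. The minimax rate is $n^{-1/2}+(\rho/n)^{1/3}$, however accurately $a_t$ is known. Under covariate-dependent censoring, a uniform product bound therefore needs a different design nuisance. Ours is the joint law of adoption and time at risk.

### Literature Review

TVCSL builds on Gao and Hastie (2021) and on the staggered adoption framework of Athey and Imbens (2022). Huang (1999) and Zhong, Mueller, and Wang (2022) obtain root-$n$ estimates in partially linear Cox models under smoothness, and Fan et al. (2026) do so under sparsity. Garriga et al. (2026) obtain product remainders for survival contrasts with time-varying treatments.

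Our criterion is the structure-agnostic risk of Balakrishnan, Kennedy, and Wasserman (2023). Jin and Syrgkanis (2024) prove that the product rate is optimal under it for average effects. Gu (2026) and Hu and Simchi-Levi (2026) sharpen the role of stochastic error in partial linear models, but a product of approximation errors remains. Jin, Mackey, and Syrgkanis (2025) beat the product rate when the treatment noise is non-Gaussian and independent of the covariates. We assume no such independence.

Several of our ingredients are borrowed. Abbring and van den Berg (2003) use the timing of treatment for identification. Comparisons with later adopters appear in Callaway and Sant'Anna (2021) and, for durations, in Deaner and Ku (2024). Arkhangelsky et al. (2021) combine two-way differencing with design weights. Armstrong, Weidner, and Zeleneev (2022) control bias in panels using weights of small operator norm.

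Our logarithm reflects the growth of the triangular truncation norm (Kwapień and Pełczyński 1970), whose constant $1/\pi$ is due to Angelos, Cowen, and Narayan (1992). The lower bounds use the mixture method of Robins et al. (2009). To our knowledge, the estimators and minimax rates below are new.

Section 2 sets up the problem, and Section 3 reviews where product bias comes from. Section 4 gives the estimators and theorems. Section 5 compares rates, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem Set Up

### Notation and data

We observe $n\ge2$ independent copies of $(X,A,U,\Delta)$: covariates, adoption date, exit time and event indicator. As in TVCSL, $A\in[0,\infty]$ is recorded for every unit. Time is scaled so that follow-up ends at 1. Write
$$W(t)=1(A<t),\qquad Y(t)=1(U\ge t),\qquad N(t)=\Delta\,1(U\le t).$$

We keep the assumptions of stable treatment values, unconfoundedness, no anticipation and invariance to history. Censoring is independent of the event time given $(A,X)$, and may depend on both. The event hazard given $(A,X)=(a,x)$ then equals the counterfactual hazard, which we model as
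$$h(t\mid a,x)=\mu(t,x)\exp\{1(a<t)\,\tau(x)\},\qquad \tau(x)=\beta_0^\top v(x).\tag{1}$$
The feature map $v$ is known, and $V=v(X)\in\mathbb R^p$. TVCSL takes $v(x)=x$.

### Distributional assumptions

Fix a known constant $M\ge20$. The constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $M$ unless stated otherwise.

**Assumption 1 (Boundedness).** We have $\|V\|\le M$, $\|\beta_0\|\le M$ and $E[VV^\top]\succeq M^{-1}I$. The exit hazard $g(t\mid a,x)$, which is the sum of the event and censoring hazards, exists on $[0,1)$ and is at most $M$.

**Assumption 2 (Staggering).** On $(0,1)$, the law of $A$ given $X=x$ has a density $k(a\mid x)$, and
$$q(t,a,x):=k(a\mid x)\,P(U\ge t\mid A=a,X=x)\in[M^{-1},M]\quad\text{for }0\le t\le1.$$
Outside $(0,1)$ the law of $A$ is unrestricted.

We consider two models for the control hazard, each with a pilot estimate.

- **Cox model.** Here $\mu(t,x)=\lambda(t)e^{\eta_0(x)}$, and the pilot is $\hat\eta$. The functions $\lambda$, $e^{\eta_0}$ and $e^{\hat\eta}$ are measurable with values in $[M^{-1},M]$. No estimate of $\lambda$ is supplied. Put $\hat\mu=e^{\hat\eta}$, $\zeta=e^{\eta_0-\hat\eta}-1$ and $d\Lambda=\lambda\,dt$.
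- **Unrestricted model.** Here $\mu$ and its pilot $\hat\mu$ are any measurable functions of $(t,x)$ with values in $[M^{-1},M]$. Put $\zeta=\mu/\hat\mu-1$ and $d\Lambda=dt$.

In both cases $\mu\,dt=\hat\mu(1+\zeta)\,d\Lambda$. The design pilot $\hat q$ takes values in $[M^{-1},M]$ and is absolutely continuous in $t$. Put
$$\xi=q/\hat q-1,\qquad \xi_0(a,x)=\xi(a,a,x).$$
Pilots are trained on separate data and treated as fixed. The norm $\|\cdot\|_2$ uses $P_X$ for $x$ and Lebesgue measure on $(0,1)$ for $t$ and $a$.

**Assumption 3 (Nuisance errors).** We have $\|\zeta\|_2\le\rho$, $\|\xi_0\|_2\le\alpha$ and $\|\partial_t\xi\|_2\le\alpha$.

In the Cox model $\|\zeta\|_2\asymp\|\hat\eta-\eta_0\|_2$, so $\rho$ has the same meaning as in TVCSL. If $\hat q=\hat k\exp(-\int_0^t\hat g)$, then $\partial_t\xi=(1+\xi)(\hat g-g)$. One may therefore take $\alpha=C(\|\hat k-k\|_2+\|\hat g-g\|_2)$.

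Fix $v$ and any atomless $P_X$ satisfying Assumption 1. The minimax risk is
$$R(n,\alpha,\rho)=\sup_{\text{pilots}}\ \inf_{\hat\beta}\ \sup_P\ E_P\|\hat\beta-\beta_0\|,\tag{2}$$
where $P$ ranges over the laws in the model that satisfy Assumptions 1–3. We write $R_{\rm Cox}$ and $R_{\rm unr}$ for the two models, and set $S=n\alpha^2\rho^2$.

## 3 Review of Product Bias in Survival Models

G-estimation of multiplicative models removes the treatment effect from the outcome and then centres the result (Robins, Mark, and Newey 1992; Vansteelandt and Joffe 2014). We use the following version.

Call a bounded function $K(t,a)$ a *weight* if it vanishes unless $0<a<1$, is nonnegative for $t>a$, and satisfies $\int K(t,a)\,da=0$ for every $t$. Given a fixed estimate $\hat\Lambda$ of $\Lambda$, define
$$\psi(\beta)=\int_0^1\frac{K(t,A)}{\hat q(t,A,X)}\left\{\frac{e^{-W(t)\beta^\top V}}{\hat\mu(t,X)}\,dN(t)-Y(t)\,d\hat\Lambda(t)\right\}=De^{-\beta^\top V}-F.\tag{3}$$
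Here $D=\int KW(\hat q\hat\mu)^{-1}dN\ge0$, and $F$ collects the terms free of $\beta$. With $\mathbb P_n$ denoting the sample average, the estimator solves the convex program
$$\hat\beta\in\arg\min_{\|\beta\|\le M}\ \mathbb P_n\big[De^{-\beta^\top V}+F\beta^\top V\big].\tag{4}$$

The Appendix shows that the bias of the score is exactly
$$E[\psi(\beta_0)\mid X]=\iint K(t,a)\,\xi(t,a,X)\,\big\{(1+\zeta)\,d\Lambda(t)-d\hat\Lambda(t)\big\}\,da.\tag{5}$$
For a fixed weight and $\hat\Lambda=\Lambda$, Cauchy–Schwarz gives the usual bound $C\alpha\rho$. We obtain less by letting $K$ concentrate near $t=a$.

## 4 Localized Double Machine Learning Estimators

### Local difference-in-differences for the Cox model

Divide $(0,1/2]$ into $m$ equal blocks $B_j$. Divide each block into four consecutive intervals $I_{j1},\dots,I_{j4}$ of length $\delta=1/(8m)$. Units adopting in $I_{j2}$ are untreated during $I_{j1}$ and treated during $I_{j3}$. Units adopting in $I_{j4}$ are untreated during both.

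**Algorithm 1.** *Input:* the data, $\hat\eta$, $\hat q$ and $m$. Split the sample into halves.

*First stage.* With $\mathbb P_n'$ the average over the first half, compute a weighted Breslow (1972) estimate on $(0,1/2]$:
$$\hat s(t)=\max\left\{\mathbb P_n'\frac{1(\frac12<A<1)Y(t)}{\hat q(t,A,X)},\ \frac1{2M^2}\right\},\qquad d\hat\Lambda(t)=\frac1{\hat s(t)}\,\mathbb P_n'\frac{1(\frac12<A<1)\,dN(t)}{\hat q(t,A,X)e^{\hat\eta(X)}}.$$
Let $\hat\lambda_I$ be $\hat\Lambda(I)/\delta$, clipped to $[M^{-3},M^3]$.

*Second stage.* On the second half, solve (4) with
$$K(t,a)=\frac1\delta\sum_{j=1}^m\big\{1_{I_{j2}}(a)-1_{I_{j4}}(a)\big\}\left\{\frac{1_{I_{j3}}(t)}{\hat\lambda_{I_{j3}}}-\frac{1_{I_{j1}}(t)}{\hat\lambda_{I_{j1}}}\right\}.\tag{6}$$

### A Hilbert transform weight for the unrestricted model

An arbitrary control hazard can oscillate at any chosen block length. We therefore spread the comparison over many scales.

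**Algorithm 2.** *Input:* the data, $\hat\mu$, $\hat q$, and scales with $0<2\delta\le b\le1/4$. Put $L=\log(b/\delta)$ and $d\hat\Lambda=dt$. Solve (4) with
$$K(t,a)=\frac{1(b\le t\le1-b)}{L}\,\kappa(t-a),\qquad \kappa(u)=\frac{(1-|u|/b)_+-(1-|u|/\delta)_+}{u},\tag{7}$$
where $\kappa(0)=0$.

The kernel $\kappa$ is a tapered version of $1/u$. Its mass on the treated side is $L$, while its norm as a convolution operator is at most $\pi$. The signal thus grows with the number of scales, and the bias does not.

### Theoretical justification

**Theorem 1 (Finite-sample error).** *Suppose Assumptions 1–3 hold, for any $\alpha,\rho\ge0$ and any $P_X$.*

*(a) In the Cox model, for every $m\ge1$, Algorithm 1 satisfies*
$$E\|\hat\beta-\beta_0\|^2\le C\left(\frac mn+\frac{\alpha^2\rho^2}{m}\right).$$
*Run with $\hat q\equiv1$, it satisfies $E\|\hat\beta-\beta_0\|^2\le C(m/n+\rho^2/m^2)$.*

*(b) In the unrestricted model, Algorithm 2 satisfies*
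$$E\|\hat\beta-\beta_0\|^2\le\frac{C}{L^2}\left(\frac1{n\delta}+\alpha^2\rho^2\right).$$

Taking $m=1$, or $\delta=b/2=1/8$, gives the product rate. The gains below therefore use the same pilots and assumptions as that benchmark. Part (a) does not use the bound on $\xi_0$, so in the Cox model the adoption density need not be estimated at all.

**Theorem 2 (Minimax rate in the Cox model).** *For all $n\ge2$ and $\alpha,\rho\in[0,1]$,*
$$R_{\rm Cox}(n,\alpha,\rho)\asymp n^{-1/2}+\min\big\{(\alpha\rho)^{1/2}n^{-1/4},\ (\rho/n)^{1/3}\big\}.$$
*The lower bound remains valid if the function $a_t(x)=P(A\le t\mid\Delta=1,X=x)$ is known exactly.*

**Theorem 3 (Minimax rate and constant without proportional hazards).**

*(a) For all $n\ge2$ and $\alpha,\rho\in[0,1]$,*
$$R_{\rm unr}(n,\alpha,\rho)\asymp\frac{n^{-1/2}+\alpha\rho}{\log(2+n\alpha^2\rho^2)}.$$

*(b) Fix $\ell\in\mathbb R^p\setminus\{0\}$ and let $\|\ell\|_*=\max\{\ell^\top u:E|u^\top V|\le1\}$. Suppose $\alpha,\rho\to0$ and $n\alpha^2\rho^2\to\infty$. Then the minimax mean absolute error for $\ell^\top\beta_0$, defined as in (2), equals*
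$$(\pi+o(1))\,\|\ell\|_*\,\frac{\alpha\rho}{\log(n\alpha^2\rho^2)}.$$

Choosing $\ell=v(x)$ gives the exact asymptotic risk for $\tau(x)$. For a constant effect, $\|\ell\|_*=1$.

**Corollary 4 (The inputs of TVCSL).** *In the Cox model under Assumptions 1 and 2, suppose the analyst has only $\hat\eta$, with $\|\zeta\|_2\le\rho\le1$, and an estimate of $a_t$. The minimax risk is of order $n^{-1/2}+(\rho/n)^{1/3}$, even if that estimate is exact.*

Our lower bounds also hold in probability. With exact $a_t$ and $\rho=n^{-1/4}$, Proposition 1 of TVCSL gives $n^{-1/2}$ up to logarithms, whereas the minimax rate is $n^{-5/12}$. That proposition therefore cannot hold uniformly under covariate-dependent censoring, for any estimator. Conversely, Corollary 4 is faster than the stated rate when the error in $a_t$ is of larger order than $(n\rho^2)^{-1/3}$.

The optimal tuning depends on $\alpha$ and $\rho$. The method of Lepskii (1991) avoids this dependence. For $1\le j\le J=\lceil\log_2n\rceil$, define estimates $\hat\beta^{(j)}$ and thresholds $t_j$ as follows.

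- In the Cox model, use Algorithm 1 with $m=2^j$, and put $t_j=j\sqrt{2^j/n}$.
- In the unrestricted model, use Algorithm 2 with $b=1/4$ and $\delta=2^{-j-2}$, and put $t_j=\sqrt{2^j/n}$.

Select the smallest $j$ such that $\|\hat\beta^{(j)}-\hat\beta^{(l)}\|\le2t_l$ for all $j\le l\le J$.

**Proposition 5 (Unknown nuisance errors).** *Uniformly under Assumptions 1–3, the selected estimate has error*
$$O_p\Big(\big\{n^{-1/2}+(\alpha\rho)^{1/2}n^{-1/4}\big\}\sqrt{\log(2+S)}\Big)$$
*in the Cox model, and error $O_p\big((n^{-1/2}+\alpha\rho)/\log(2+S)\big)$ in the unrestricted model.*

Both bounds are always $O(n^{-1/2}+\alpha\rho)$, and both are $o(\alpha\rho)$ when $\sqrt n\,\alpha\rho\to\infty$. The last result shows that recording the adoption dates is essential to this gain.

**Proposition 6 (Unrecorded dates).** *Suppose $A$ is observed only when $A\le U$. Then, for $\alpha,\rho\in[0,1]$, the minimax risk in either model is at least $c(n^{-1/2}+\alpha\rho)$.*

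*Proofs:* See the Appendix.

## 5 Comparison of Rates

Table 1 evaluates the theorems when the two nuisance errors are equal.

| $\alpha=\rho$ | Product rate | Minimax, Cox | Minimax, unrestricted |
|---|---|---|---|
| $1$ | $1$ | $n^{-1/3}$ | $1/\log n$ |
| $n^{-1/8}$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-1/4}/\log n$ |
| $n^{-1/5}$ | $n^{-2/5}$ | $n^{-9/20}$ | $n^{-2/5}/\log n$ |
| $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

Table 1: Order of the error in $\beta_0$.

The first row needs no learning, because the constant pilots $\hat q=\hat\mu=1$ satisfy Assumption 3 with $\alpha=\rho=M^2$. Hence $\beta_0$ can be estimated uniformly consistently with no model for the control hazard, adoption or censoring.

## 6 Conclusion

With recorded and continuously staggered adoption dates, the product rate is suboptimal whenever it is slower than $n^{-1/2}$. The best possible gain is polynomial in $\sqrt n\,\alpha\rho$ under proportional hazards and logarithmic without them.

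### Limitations and Future Work

Our $\alpha$ measures errors in a density and a hazard. This is more demanding than the error in $a_t$, and the exit hazard includes the event hazard. Corollary 4 shows that $a_t$ alone would not suffice.

The results suit scheduled rollouts. They do not suit transplant registries in which the date is never learned for patients who die waiting; Proposition 6 covers that case.

The lower bounds use covariate-dependent censoring and least favourable pilots, so smaller models may allow faster rates. In the Cox model, Proposition 5 adapts only to the geometric-mean bound and loses a factor $\sqrt{\log(2+S)}$. We have not constructed confidence intervals or run numerical experiments.

## Appendix

### Derivation of the Estimator

Given $X$, the sub-density of $(U,A)$ on $\{\Delta=1,\ 0<A<1\}$ is $qh$. The sub-density of $A$ on $\{Y(t)=1\}$ is $q(t,\cdot,X)$. Substituting these in (3) gives
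$$E[\psi(\beta_0)\mid X]=\iint K(1+\xi)\{(1+\zeta)\,d\Lambda-d\hat\Lambda\}\,da.$$
The measure in braces does not depend on $a$, and $\int K\,da=0$. This proves (5). In the same way,
$$E[De^{-\beta_0^\top V}\mid X]=\iint_{t>a}K(1+\xi)(1+\zeta)\,d\Lambda\,da.\tag{8}$$
The integral $\iint_{t>a}K\,dt\,da$ is at least $1/(8M^3)$ for the weight (6). By Lemma C below, it equals $1-2b$ for the weight (7). Thus $E[D\mid X]\ge c$ for both.

**Lemma A.** *If $E[D\mid X]\ge c$ and $E[D^2+F^2]\le\sigma^2$, then the solution of (4) satisfies*
$$E\|\hat\beta-\beta_0\|^2\le C\big\{\|E[V\psi(\beta_0)]\|^2+\sigma^2/n\big\}.$$

*Proof.* The objective has gradient $-\mathbb P_n[V\psi(\beta)]$. On the ball $\|\beta\|\le M$, its Hessian dominates $e^{-M^2}\mathbb P_n[DVV^\top]$.

We have $E[DVV^\top]\succeq(c/M)I$. By Chebyshev's inequality in Frobenius norm, $\mathbb P_n[DVV^\top]\succeq\frac{c}{2M}I$ outside an event of probability at most $C\sigma^2/n$. On that exceptional event the error is at most $2M$.

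Elsewhere, strong convexity and the first-order condition at $\hat\beta$ give
$$c'\|\hat\beta-\beta_0\|^2\le\langle\mathbb P_n[V\psi(\beta_0)],\ \hat\beta-\beta_0\rangle.$$
Hence $\|\hat\beta-\beta_0\|\le C\|\mathbb P_n[V\psi(\beta_0)]\|$. Squaring and taking expectations completes the proof. ∎

### Key Lemmas for the Two Weights

In the Cox model define
$$s(t)=E\int_{1/2}^1(1+\xi)\,da,\qquad z(t)=\frac1{s(t)}E\Big[\zeta(X)\int_{1/2}^1(1+\xi)\,da\Big],\qquad d\tilde\Lambda=(1+z)\,d\Lambda.$$
Then $s\ge1/(2M^2)$. Also $1+z$ is a weighted average of $1+\zeta\in[M^{-2},M^2]$, so $\tilde\Lambda$ has a density in $[M^{-3},M^3]$.

**Lemma B.** *For each interval $I$ of Algorithm 1 and each deterministic $f$ with $|f|\le1$,*
$$E\Big|\int_If\,d(\hat\Lambda-\tilde\Lambda)\Big|^2\le C\delta/n.$$

*Proof.* Let
$$G=\frac{\Delta\,1(U\in I,\ 1/2<A<1)}{\hat q(U,A,X)e^{\hat\eta(X)}}.$$
Then $EG^2\le C\delta$ and $\int_If\,d\hat\Lambda=\mathbb P_n'[Gf(U)/\hat s(U)]$. With $s$ in place of $\hat s$, this average has mean $\int_If\,d\tilde\Lambda$ and variance at most $C\delta/n$.

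By Jensen's inequality, the squared error of that replacement is at most $C\,\mathbb P_n'[G^2\{\hat s(U)-s(U)\}^2]$. Condition on observation $i$. Before truncation, $\hat s(U_i)$ averages one bounded term with independent bounded terms of mean $s(U_i)$. Its conditional mean squared error is therefore at most $C/n$, and truncation can only reduce it. The replacement thus contributes at most $C\,EG^2/n$. ∎

**Lemma C.** *The kernel $\kappa$ is odd, and $0\le\kappa(u)\le\min(1/\delta,1/u)$ for $u>0$. Moreover,*
$$\int_0^\infty\kappa=L,\qquad\int\kappa^2\le\frac4\delta,\qquad\int|\kappa(u)|\,|u|^{1/2}\,du\le4\sqrt b,$$
*and convolution with $\kappa$ has norm at most $\pi$ on $L_2(\mathbb R)$.*

*Proof.* The kernel equals $1/\delta-1/b$ on $(0,\delta]$, equals $1/u-1/b$ on $[\delta,b]$, and vanishes beyond $b$. All claims except the last follow by integration.

Let $\Phi(y)=\int_{-1}^1(1-|u|)\,u^{-1}\sin(yu)\,du$. Then $\Phi(0)=0$ and $\Phi'(y)=2(1-\cos y)/y^2\ge0$. So $\Phi$ increases from $0$ to $\pi$ on $[0,\infty)$. At frequency $y$, the Fourier transform of $\kappa$ has modulus $\Phi(b|y|)-\Phi(\delta|y|)\le\pi$. Plancherel's theorem gives the last claim. ∎

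### Proof of Theorem 1

**Part (a).** Put
$$\Omega(a,x)=\sup_{|t-t'|\le1/m}|\xi(t,a,x)-\xi(t',a,x)|,\qquad\omega=\|\Omega\|_2.$$
Cauchy–Schwarz gives $\omega\le\alpha/\sqrt m$. If $\hat q\equiv1$, then $|\partial_t\xi|=qg\le M^2$, so $\omega\le M^2/m$. It suffices to prove
$$E\|\hat\beta-\beta_0\|^2\le C(m/n+\rho^2\omega^2).\tag{9}$$
We apply Lemma A conditionally on the first half of the sample. Below, $E_X$ integrates over a new covariate vector only.

*Second moment.* From (3) and (6),
$$D+|F|\le\frac C\delta\sum_j1(A\in B_j)\big\{\Delta\,1(U\in B_j)+\hat\Lambda(B_j)\big\}.$$
Since $P(A\in B_j)\le C\delta$ and $P(A\in B_j,U\in B_j,\Delta=1)\le C\delta^2$, we may take $\sigma^2=Cm\{1+\sum_j\hat\Lambda(B_j)^2\}$. Lemma B gives $E\hat\Lambda(B_j)^2\le C\delta$. Hence $E\sigma^2\le Cm$.

*Bias.* Let $\bar\zeta(t,x)=\{1+\zeta(x)\}/\{1+z(t)\}-1$, so that
$$(1+\zeta)\,d\Lambda-d\hat\Lambda=\bar\zeta\,d\tilde\Lambda-d(\hat\Lambda-\tilde\Lambda).$$
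The numerator of $z$ is at most $C\rho$ in absolute value. Within a block it varies by at most $\rho\omega$, and $s$ varies by at most $\omega$. Therefore, for $t,t'$ in the same block,
$$|\bar\zeta(t,x)|\le C\min\{1,\ |\zeta(x)|+\rho\},\qquad|\bar\zeta(t,x)-\bar\zeta(t',x)|\le C\rho\omega.\tag{10}$$
By (5), the conditional mean of $V\psi(\beta_0)$ is $T_1+T_2-T_3$, where
$$T_1=E_X\,V\!\iint K(\xi-\xi_0)\bar\zeta\,d\tilde\Lambda\,da,\qquad T_2=E_X\,V\!\iint K\xi_0\bar\zeta\,d\tilde\Lambda\,da,$$
$$T_3=E_X\,V\!\iint K\xi\,d(\hat\Lambda-\tilde\Lambda)\,da.$$

On the support of $K$ we have $|\xi-\xi_0|\le\Omega$, and $\int|K|\,d\tilde\Lambda\le C$ for every $a$. By (10) and Cauchy–Schwarz, $\|T_1\|\le C\rho\omega$.

For $T_2$, fix $a\in B_j$ and replace $\bar\zeta(t,x)$ by $\bar\zeta(a,x)$. By (10),
$$\Big|\int K\bar\zeta\,d\tilde\Lambda\Big|\le C\rho\omega+C\left|\frac{\tilde\Lambda(I_{j3})}{\delta\hat\lambda_{I_{j3}}}-\frac{\tilde\Lambda(I_{j1})}{\delta\hat\lambda_{I_{j1}}}\right|.$$
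Clipping does not increase the distance to $\tilde\Lambda(I)/\delta$. Each ratio is therefore within $C|(\hat\Lambda-\tilde\Lambda)(I)|/\delta$ of 1. Since $\xi_0$ is bounded, integrating over $a$ gives
$$\|T_2\|\le C\rho\omega+C\sum_I|(\hat\Lambda-\tilde\Lambda)(I)|.$$

Finally, $T_3=\sum_I\hat\lambda_I^{-1}\int_If_I\,d(\hat\Lambda-\tilde\Lambda)$. Here $I$ runs over the intervals $I_{j1}$ and $I_{j3}$, and
$$f_I(t)=\pm\delta^{-1}E_X\,V\int(1_{I_{j2}}-1_{I_{j4}})(a)\,\xi(t,a,X)\,da$$
is deterministic and bounded. Thus $\|T_3\|\le M^3\sum_I\|\int_If_I\,d(\hat\Lambda-\tilde\Lambda)\|$.

Apply Lemma B coordinatewise, noting that Assumption 1 implies $p\le M^3$. By Minkowski's inequality, both sums over $I$ have root mean square at most $Cm\sqrt{\delta/n}\le C\sqrt{m/n}$. This proves (9).

**Part (b).** Here (5) reads $E[\psi(\beta_0)\mid X]=\iint K\xi\zeta\,dt\,da$. Let $\Xi(a,x)^2=\int_0^1(\partial_t\xi)^2dt$. Then $\|\Xi\|_2\le\alpha$ and $|\xi-\xi_0|\le|t-a|^{1/2}\Xi$.

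For each $x$, bound the term containing $\xi_0$ by the operator norm in Lemma C. Bound the term containing $\xi-\xi_0$ by Young's convolution inequality. Cauchy–Schwarz in $x$ then gives
$$E\big|E[\psi(\beta_0)\mid X]\big|\le(\pi+4\sqrt b)\,\alpha\rho/L.\tag{11}$$

Since $N$ jumps at most once, $E(\int|K|\,dN)^2\le C\iint K^2\le C/(\delta L^2)$. Also $\int|K|\,dt\le2$ and $\delta L^2\le1$. Lemma A therefore applies with $\sigma^2=C/(\delta L^2)$, which proves the claim. ∎

### Key Lemma for the Lower Bounds

From here on, $W$ also denotes the function $1(a<t)$. Fix a probability measure $\nu$ on $[0,\infty]$. Call a pair $(y,h)$ of functions of $(t,a,x)$ *valid* if $y$ is positive and Lipschitz in $t$, and
$$\int y(0,a,x)\,\nu(da)=1,\qquad 0<h<-\partial_t\log y.$$

A valid pair defines a law. Given $X$, draw $A$ with $\nu$-density $y(0,\cdot,X)$. Independently of $A$, draw potential event times with hazards $h$. Censor with hazard $-\partial_t\log y-h$, and at time 1. Given $X$, the density of the data is
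$$yh\ \text{ for an event},\qquad-\partial_ty-yh\ \text{ for censoring before time 1},\qquad y(1,a,x)\ \text{ at time 1}.\tag{12}$$

Our reference law $P_0$ has $y_0=1-\gamma(a,x)t$ with $\gamma\in[0.4,0.6]$, and $h_0=1/8$. Its coefficient is $\beta_0=0$, and all three densities in (12) are at least $1/20$. We always choose the pilots to be exact under $P_0$. In the Cox model this means $\hat\eta=0$, and in the unrestricted model $\hat\mu=1/8$.

**Lemma D.** *Let $Z$ take finitely many values. Let $(y_Z,h_Z)$ be valid pairs with*
$$E_Zy_Z=y_0,\qquad E_Z[y_Zh_Z]=y_0(1+\mathcal E)/8.$$
*Partition the covariate space into $N_0$ cells of equal probability. Draw an independent copy of $Z$ for each cell, and use the corresponding pair there. The resulting mixture of $n$-sample laws is within total variation*
$$n^2/N_0+C\sqrt n\,\|\mathcal E\|$$
*of $P_0^n$, where the norm is that of $L_2(dt\otimes\nu\otimes P_X)$.*

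*Proof.* The partition exists because $P_X$ is atomless. Let $\bar P$ be the law of one observation, averaged over $Z$. Given that $X_1,\dots,X_n$ lie in distinct cells, the mixture coincides with $\bar P^n$. That event fails with probability at most $n^2/N_0$.

The densities (12) are linear in $(y,yh)$, so $\chi^2(\bar P,P_0)\le C\|\mathcal E\|^2$. Pinsker's inequality bounds the distance from $\bar P^n$ to $P_0^n$ by $\{n\chi^2(\bar P,P_0)/2\}^{1/2}$. ∎

We take $N_0$ so large that $n^2/N_0$ is negligible, and use Le Cam's two-point inequality in the following form. Suppose the parameter is constant on each of two mixtures, the two values are a distance $2r$ apart, and the mixtures are within total variation $\varepsilon$. Then every estimator has maximal mean error at least $r(1-\varepsilon)$. Under some component law, its error is at least $r$ with probability at least $(1-\varepsilon)/2$.

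### Proof of Theorem 2 and Corollary 4

**Upper bound.** Apply Theorem 1(a) with $m=1+\lfloor\sqrt n\,\alpha\rho\rfloor$. Alternatively, apply it with $\hat q\equiv1$ and $m=1+\lfloor(n\rho^2)^{1/3}\rfloor$. Use whichever bound is smaller.

**Lower bound.** Let $\nu$ put mass $1/3$ at $0$, mass $1/3$ at $\infty$, and mass $1/3$ uniformly on $(0,1)$. Then $q=y/3$. For a small $\epsilon>0$, the alternatives have $\beta_0=(\epsilon/M,0,\dots,0)^\top$, so $|\tau|\le\epsilon$.

*Step 1: the reference law.* Let $\varphi(t)=180t-80$, so that $\int_0^1\varphi\,dt=10$ and $\int_0^1t\varphi\,dt=20$. Define
$$r=\exp\{\epsilon\varphi(t)+\tau(x)W\},\qquad\gamma(a,x)=\frac{\int_0^1(r-1)\,dt}{\int_0^1t(r-1)\,dt}.$$
After division by $\epsilon$, the numerator is within $O(\epsilon)$ of $[9,11]$, and the denominator is within $O(\epsilon)$ of $[19.5,20.5]$. So $\gamma\in[0.4,0.6]$ for small $\epsilon$. By construction,
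$$\int_0^1y_0r\,dt=\int_0^1y_0\,dt\quad\text{for all }a,x.\tag{13}$$

The pair $(y_0,r/8)$ is a Cox law with $\lambda=e^{\epsilon\varphi}/8$ and $\xi=\zeta=0$. By (13), it has the same $a_t$ as $P_0$. Lemma D, with $Z$ constant and $\epsilon=cn^{-1/2}$, gives the lower bound $cn^{-1/2}$.

It remains to treat the case
$$r_*:=\min\{(\alpha\rho)^{1/2}n^{-1/4},\ (\rho/n)^{1/3}\}>n^{-1/2}.$$
Put $\delta=1/(nr_*^2)<1$ and $\epsilon=c_0r_*$, with $c_0$ a small constant. The definition of $r_*$ gives
$$n\epsilon^2\delta=c_0^2,\qquad\epsilon\le c_0\,\alpha\rho\sqrt\delta,\qquad\epsilon\le c_0\,\rho\delta.\tag{14}$$

*Step 2: the alternatives.* Let $r_\delta$ be $r$ with $W$ replaced by the ramp $\min\{1,(t-a)_+/\delta\}$. Put $\rho'=\rho/4$, and define $Q$, $\bar Q$ and $\Gamma$ by
$$Q(a,x)=\frac{\int y_0\,dt}{\int y_0\,(r/r_\delta)\,dt},\qquad\bar Q(x)=\int\frac{Q(a,x)}{r_\delta(0,a,x)}\,\nu(da),\qquad1+\rho'\Gamma=\frac{Q}{\bar Q\,r_\delta}.$$
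For a uniform random sign $Z$, set
$$y_Z=y_0(1+Z\Gamma),\qquad h_Z=\tfrac18\bar Q(1+Z\rho')\,r.$$

The ratio $r/r_\delta$ equals 1 outside the strip $a<t<a+\delta$, and is $1+O(\epsilon)$ inside it. Hence $Q=1+O(\epsilon\delta)$, $\bar Q=1+O(\epsilon)$, and
$$|\Gamma|\le\frac{C\epsilon}\rho,\qquad|\partial_t\Gamma|\le\frac{C\epsilon}\rho\Big\{1+\frac{1(a<t<a+\delta)}\delta\Big\}.\tag{15}$$
The choice of $\bar Q$ ensures $\int\Gamma(0,a,x)\,\nu(da)=0$.

By (14) and (15), $|\Gamma|+|\partial_t\Gamma|\le Cc_0$. For small $c_0$, the exit hazard lies in $[0.3,1.6]$ and $h_Z\le1/4$. The pairs are therefore valid and satisfy Assumptions 1 and 2.

Every assignment of signs to cells gives a Cox law, with $\lambda=e^{\epsilon\varphi}/8$ and $e^{\eta_0}=\bar Q(1+Z\rho')$. Its errors satisfy $|\zeta|\le\rho/4+C\epsilon\le\rho$ and, since $\xi=Z\Gamma$,
$$\|\xi_0\|_2+\|\partial_t\xi\|_2\le\frac{C\epsilon}{\rho\sqrt\delta}\le\alpha.$$
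So Assumption 3 holds as well.

*Step 3: the distance to $P_0^n$.* We have $E_Zy_Z=y_0$ and
$$E_Z[y_Zh_Z]=\tfrac18y_0\bar Qr(1+\rho'\Gamma)=\tfrac18y_0\,Q\,r/r_\delta.$$
Thus $|\mathcal E|\le C\epsilon\{\delta+1(a<t<a+\delta)\}$, and $n\|\mathcal E\|^2\le Cn\epsilon^2\delta=Cc_0^2$. Lemma D and Le Cam's inequality give the lower bound $cr_*$.

*Step 4: the propensity $a_t$ is unchanged.* By (13) and the definition of $Q$,
$$\rho'\int y_0r\Gamma\,dt=(\bar Q^{-1}-1)\int y_0\,dt.$$
Using (13) again, $\int y_Zh_Z\,dt$ equals $\int y_0\,dt$ times a factor free of $a$. The law of $A$ given $\Delta=1$ and $X$ is therefore the same under every alternative as under $P_0$. Revealing it does not affect the testing problem. ∎

For Corollary 4, the estimator with $\hat q\equiv1$ gives the upper bound. For the lower bound take $\alpha=1$ above, and note that $\rho^{1/2}n^{-1/4}\ge(\rho/n)^{1/3}$ whenever $\rho\ge n^{-1/2}$. ∎

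The atoms of $\nu$ keep $a_t$ away from 0 and 1. They do the same for the treated fraction at risk, given $X$. The examples thus involve no failure of overlap.

### Proof of Theorem 3

**Upper bound in (a).** Apply Theorem 1(b) with $b=1/4$ and $\delta=1/\{4(2+S)\}$.

**Upper bound in (b).** Here constants may also depend on $\ell$. Take $b=1/\log S$ and $\delta=(\log S)/S$, so that $L\sim\log S$. Put $r_n=\alpha\rho/L$. The proof of Theorem 1(b) gives
$$\sigma^2/n=o(r_n^2),\qquad E\|\hat\beta-\beta_0\|^2\le Cr_n^2.$$

The map $u^\top V\mapsto\ell^\top u$ is a linear functional of norm $\|\ell\|_*$ on a subspace of $L_1(P_X)$. By the Hahn–Banach theorem, there is a function $w$ with $|w|\le\|\ell\|_*$ and $E[w(X)V]=\ell$. It depends only on $\ell$, $v$ and the fixed law $P_X$. For a constant effect, $w\equiv1$.

Estimate $\ell^\top\beta_0$ by $\ell^\top\hat\beta+\mathbb P_n[w\psi(\hat\beta)]$. With $D_0=De^{-\beta_0^\top V}$, Taylor's theorem bounds the absolute error by
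$$|\mathbb P_n[w\psi(\beta_0)]|+\|\ell-\mathbb P_n[wD_0V]\|\,\|\hat\beta-\beta_0\|+C\,\mathbb P_n[D_0]\,\|\hat\beta-\beta_0\|^2.$$

By (11) and the variance bound, the first term has mean at most $(\pi+o(1))\|\ell\|_*r_n$.

For the second term, $K\,1(t>a)$ has total mass $1-2b$, and both of its marginals are at most 1. Using (8) and $|\xi|\le|\xi_0|+\Xi$, we obtain
$$E\big|E[D_0\mid X]-1\big|\le2b+C(\alpha+\rho)\to0.$$
Hence $E\|\ell-\mathbb P_n[wD_0V]\|^2\to0$. By Cauchy–Schwarz, the second term has mean $o(r_n)$.

The third term is at most $C\|\hat\beta-\beta_0\|^2+C|\mathbb P_nD_0-ED_0|$, whose mean is also $o(r_n)$.

**Lower bounds.** Let $\nu$ be uniform on $(0,1)$ and let $y_0=1-t/2$. Fix $c_*\in(0,1)$ and a vector $u$ with $E|u^\top V|=1$. Assumption 1 gives $M^{-1}\le\|u\|\le M^2$. Suppose for now that $\alpha$ and $\rho$ are positive and below a small constant depending on $M$ and $c_*$.

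*Step 1: a random Fourier representation of the jump.* Put $J=\lceil S\rceil$. With sums over odd $j<2J$, define
$$H=\sum_j\frac1j=\tfrac12\log J+O(1),\qquad s_J(t)=\frac4\pi\sum_j\frac{\sin(j\pi t)}j.$$
The function $s_J$ is a Fourier partial sum of $\operatorname{sgn}$ on $(-1,1)$. Parseval's identity gives
$$\int_{-1}^1(s_J-\operatorname{sgn})^2\le C/J,\qquad\int_{-1}^1s_J^2\le2.$$
In particular, $\bar s(t)=\int_0^1s_J(t-a)\,da$ satisfies $|\bar s|\le\sqrt2$.

Let $Z=(j,\phi)$, where $j$ has probability $1/(jH)$ and $\phi$ is independent and uniform on $\{0,\pi/2,\pi,3\pi/2\}$. Define
$$e_Z(a)=\sqrt2\sin(j\pi a+\phi),\qquad\tilde e_Z(t)=\sqrt2\cos(j\pi t+\phi).$$
Both functions have unit norm in $L_2(0,1)$ for every $Z$, and both have mean zero over $Z$. The product formula for sine and cosine gives
$$E_Z[e_Z(a)\tilde e_Z(t)]=-\frac\pi{4H}\,s_J(t-a).\tag{16}$$

*Step 2: the alternatives.* Set
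$$\epsilon=\frac{c_*\pi\alpha\rho}{2H},\qquad\beta_0=\pm\epsilon u,\qquad\theta(x)=\tanh\{\tau(x)/2\}.$$
Let $f_1=\alpha|u^\top v|^{1/2}$ and $f_2=4H\theta/(\pi f_1)$, with $f_2=0$ where $f_1=0$. Since $|\theta|\le|\tau|/2$, we have $|f_2|\le c_*\rho|u^\top v|^{1/2}$. Define
$$\xi_Z=f_1\Big(e_Z-\int_0^1e_Z\Big),\qquad1+\zeta_Z=\frac{1+f_2\tilde e_Z-\theta\bar s}{1+\theta},$$
$$y_Z=y_0(1+\xi_Z),\qquad h_Z=\tfrac18(1+\zeta_Z)e^{\tau W}.$$

We have $\int\xi_Z\,da=0$, $|\xi_Z|\le C\alpha$ and $|\zeta_Z|\le C\rho$. The exit hazard is the same as under $P_0$ and lies in $[1/2,1]$. So the pairs are valid and satisfy Assumptions 1 and 2.

For every assignment of labels to cells, $\partial_t\xi=0$ and $\|\xi_0\|_2\le\|f_1\|_2=\alpha$. Since $\epsilon\le2\alpha\rho$ and $\alpha$ is small,
$$\|\zeta\|_2\le\frac{c_*\rho+C\epsilon}{1-C\epsilon}\le\rho.$$
Thus Assumption 3 holds.

*Step 3: the distance to $P_0^n$.* Clearly $E_Zy_Z=y_0$. By (16), $E_Z[\xi_Zf_2\tilde e_Z]=-\theta\{s_J(t-a)-\bar s(t)\}$. Therefore
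$$E_Z[(1+\xi_Z)(1+\zeta_Z)]=\frac{1-\theta s_J(t-a)}{1+\theta}.$$
Since $e^\tau=(1+\theta)/(1-\theta)$, we have $e^{\tau W}\{1-\theta\operatorname{sgn}(t-a)\}=1+\theta$ for $t\ne a$. It follows that
$$\mathcal E=\frac{\theta e^{\tau W}}{1+\theta}\,(\operatorname{sgn}-s_J)(t-a),\qquad n\|\mathcal E\|^2\le\frac{Cn\epsilon^2}J\le\frac C{H^2}.$$
By Lemma D, the mixtures for $+\epsilon u$ and $-\epsilon u$ are within total variation $C/H$ of each other.

*Step 4: conclusion.* For (b), choose $u$ with $\ell^\top u=\|\ell\|_*$. The risk is at least
$$\epsilon\|\ell\|_*(1-C/H)=(c_*\pi+o(1))\,\|\ell\|_*\frac{\alpha\rho}{\log S}.$$
Letting $c_*\uparrow1$ proves (b).

For (a), take $c_*=1/2$, and multiply $\alpha$ and $\rho$ by a small constant so that the construction applies. If $S$ exceeds a large constant, we obtain the bound $c\alpha\rho/\log S$, which is of the required order. For bounded $S$, the required order is $n^{-1/2}$. It follows from Lemma D on comparing $P_0$ with $(y_0,e^{\tau W}/8)$ for $\beta_0=cn^{-1/2}u$. ∎

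### Proof of Proposition 5

Let $B=4$ in the Cox model and $B=2$ in the unrestricted model. Theorem 1 and Markov's inequality give
$$P(\|\hat\beta^{(l)}-\beta_0\|>t_l)\le Cl^{-2}(1+SB^{-l}).$$
Let $j_0$ be the least $j\ge1$ with $j^2B^j\ge S$. Then $j_0\asymp\log(2+S)$ and $j_0^2B^{j_0}\asymp2+S$. In each model, $t_{j_0}$ therefore has the order stated in the proposition.

Fix an integer $i\ge1$ and put $j_1=j_0+i$. Summing the probability bound over $l\ge j_1$ shows that, with probability at least $1-C/i$,
$$\|\hat\beta^{(l)}-\beta_0\|\le t_l\quad\text{for all }j_1\le l\le J.$$
Work on this event. If $j_1\le J$, then $j_1$ passes the selection rule. The selected estimate is then within $2t_{j_1}$ of $\hat\beta^{(j_1)}$, and so within $3t_{j_1}$ of $\beta_0$. If $j_1>J$, then $t_{j_1}\ge1$ and the error is at most $2Mt_{j_1}$.

Since $t_{j_1}\le(1+i)2^{i/2}t_{j_0}$ and $i$ is arbitrary, the error is $O_p(t_{j_0})$. ∎

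### Proof of Proposition 6

The bound $cn^{-1/2}$ already holds with the full data, so assume $\alpha\rho>0$. Take $\nu$, $\tau$ and $\rho'$ as in the proof of Theorem 2, now with $\epsilon=c_0\alpha\rho$ and $y_0=1-t/2$. Put $\bar Q=(2+e^{-\tau})/3$, and define $\Gamma$ by
$$\bar Q(1+\rho'\Gamma)=\begin{cases}e^{-\tau},&a<\infty,\\ 1+(1-t)(1-e^{-\tau}),&a=\infty.\end{cases}$$
For a uniform random sign $Z$, let
$$y_Z=y_0(1+Z\Gamma),\qquad h_Z=\tfrac18\bar Q(1+Z\rho')e^{\tau W}.$$
Then $\int\Gamma(0,a,x)\,\nu(da)=0$, $|\Gamma|+|\partial_t\Gamma|\le Cc_0\alpha$ and $|\zeta|\le\rho/4+C\epsilon$. For small $c_0$, these pairs are valid and satisfy Assumptions 1–3 in both models.

We have $E_Zy_Z=y_0$. The function $\mathcal E$ equals $0$ for $a<t$, equals $e^{-\tau}-1$ for $t<a<1$, and equals $(1-t)(1-e^{-\tau})$ for $a=\infty$. Hence $\int_{a>t}\mathcal E\,\nu(da)=0$ for every $t$.

By (12), the averaged law equals $P_0$ once adoption dates later than the exit time are hidden. The cell argument of Lemma D then shows that the mixture is within $n^2/N_0$ of $P_0^n$ for the reduced data. Le Cam's inequality gives the lower bound $c\alpha\rho$. ∎
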